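\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\G}{\mathcal G}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Var}{Var}

\title{Uniformly Stable Algorithms without Weak Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust overfitting has motivated the design of uniformly stable algorithms for non-smooth losses. Xiao, Zhang, Luo and Ozdaglar (2024) obtained $O(T^q/n)$ stability for weakly convex losses, assuming inner problems solved to accuracy $O(1/n)$, and left general non-convex, non-smooth losses open. We obtain this bound for \emph{every} Lipschitz loss. It is dimension-free, holds for every random seed, and has no inner-error term. The algorithm uses $O(n\log^4n)$ gradients and finds approximate Goldstein stationary points. In dimension $d$, a second, inefficient algorithm replaces $T^q$ by $(\log T)^{7/2}\sqrt{d\log n}$. Finally, among algorithms that are stable for every seed and have these optimization guarantees, the smaller of the two bounds is optimal up to the constant in the exponent and logarithmic factors, even for smooth losses.
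\end{abstract}

\section{Introduction}

Adversarially trained networks overfit: late in training, robust test accuracy falls while robust training accuracy rises \cite{rice}. Stability analyses relate this to the non-smoothness of the adversarial loss, which adds to the bound for SGD a term that does not vanish with the sample size $n$ \cite{xing,xiao22}.

Xiao, Zhang, Luo and Ozdaglar \cite{xiao24} removed that term with Moreau envelope-$\A$ (ME-$\A$), an inexact gradient method on the Moreau envelope of the empirical risk $R_S$. Let the loss be $L$-Lipschitz and $l$-weakly convex, let $p>l$ be the envelope parameter, and let every inner minimizer be computed to within $\varepsilon(\A)$. Their main theorem \cite[Thm.~4.7]{xiao24} rests on a recursion which gives, for datasets differing in one sample,
\begin{equation}\label{old}
\|u_S^T-u_{S'}^T\|\le \frac{2p}{\beta}\,e^{\beta\tau}\Big(\frac{L}{(p-l)n}+\varepsilon(\A)\Big),
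\qquad \beta=\max\Big\{p,\frac{pl}{p-l}\Big\}.
\end{equation}
Here the \emph{horizon} $\tau=\sum_{t\le T}\alpha_t$ is the sum of the step sizes. For $\alpha_t=q/(\beta t)$ and $\varepsilon(\A)=O(1/n)$, the bound is $O(T^q/n)$.

Bound \eqref{old} is \emph{pathwise}: it involves no average over the randomness of the algorithm. It also has three restrictions. It needs weak convexity, which ReLU networks lack, and the conclusion of \cite{xiao24} singles this out as a limitation. The required inner accuracy costs order $n^2$ SGD steps per outer iteration in their analysis. And it is exponential in the horizon.

Without weak convexity, the inner minimizer can jump when one sample changes. We therefore keep many inner variables, called replicas:
\[
\min_w R_S(w)\quad\text{(P.1)}
\qquad\Longleftrightarrow\qquad
\min_u\min_{w_1,\dots,w_k}\frac1k\sum_{i=1}^k\Big[R_S(w_i)+\frac p2\|w_i-u\|^2\Big]\quad\text{(P.2)}.
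\]
Individual replicas need not be stable. We train small groups independently and merge them four at a time, so that each sample reaches only a small fraction of all replicas. Merging raises the objective of (P.2). The main step of the analysis shows that this cost is at most a fixed fraction of the progress already made.

\begin{table}[ht]
\centering\small
\caption{Pathwise stability in units of $L/(pn)$, for large horizon and large $n$, up to constants. For ME-$\A$ we take $p\ge2l$. The lower bound takes $p$ to be a constant multiple of the smoothness.}
\begin{tabular}{llll}
\toprule
&Loss&Stability&Gradients\\
\midrule
ME-$\A$ \cite{xiao24}&weakly convex&$e^{p\tau}(1+pn\,\varepsilon(\A)/L)$&$O(n^2)$ per outer step\\
GD with randomized smoothing&Lipschitz&$e^{O(\sqrt d\,p\tau)}$&exact smoothed gradients\\
Theorem \ref{main}&Lipschitz&$e^{O(p\tau)}$&$O(n\log^4n)$ in total\\
Theorem \ref{dim}&Lipschitz&$(p\tau)^{7/2}\sqrt{d\log n}$&inefficient\\
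Theorem \ref{lower} (lower bound)&smooth&$\min\{e^{\Omega(p\tau)},\sqrt d/(p\tau)^2\}$&unrestricted\\
\bottomrule
\end{tabular}
\end{table}

We prove three results.
\begin{enumerate}
\item \textbf{All Lipschitz Losses.} The dimension-free bound $O(T^q/n)$ is attainable without weak convexity, without $\varepsilon(\A)$, and with nearly linearly many gradients. The output is approximately Goldstein stationary. If the loss is weakly convex, its Moreau envelope gradient is small as well.
\item \textbf{Polynomial Dependence on the Horizon.} In dimension $d$, the exponential in $\tau$ can be replaced by a polynomial times $\sqrt{d\log n}$, still pathwise and for all Lipschitz losses.
\item \textbf{Optimality.} Every pathwise stable algorithm with these optimization guarantees pays either an exponential in the horizon or a factor of about $\sqrt d$.
\end{enumerate}

\section{Related Work}

\paragraph{Uniform Stability.} Bousquet and Elisseeff \cite{be} defined uniform stability for deterministic algorithms. A pathwise stable algorithm meets their definition for each seed, so the high-probability bounds of \cite{bkz} apply to it directly.

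\paragraph{Stability in Expectation.} Hardt et al.\ \cite{hardt} average over the seed, and \cite{xiao24} states its theorem as a bound on the expected generalization gap. This weaker requirement is easier to meet. A method that reads $N$ random samples is $BN/n$-stable in expectation for any loss in $[0,B]$, because it usually misses the changed sample. Langevin noise also gives bounds polynomial in the horizon \cite{mou}. Neither argument limits the effect of a sample on a given run. Our improvements concern the pathwise guarantee \eqref{old}; we do not claim better rates for stability in expectation alone.

\paragraph{Non-Smooth Cases.} Bassily et al.\ \cite{bassily} analyze SGD on convex non-smooth losses. Lei \cite{lei} relates stability to Moreau envelope gradients under weak convexity. Chen et al.\ \cite{chen} obtain population Goldstein stationarity without weak convexity, through an on-average gradient stability. To our knowledge, no earlier method combines dimension-free pathwise $O(1/n)$ stability with Goldstein stationarity for general Lipschitz losses.

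\paragraph{Lower Bounds.} Exponential instability is known for particular methods, including constant-step SGD \cite{tight} and accelerated gradient descent \cite{attia}. Theorem \ref{lower} does not restrict the form of the algorithm.

\paragraph{Techniques.} Our inner solver is an instance of the online-to-non-convex conversion of Cutkosky et al.\ \cite{o2nc}, with the random interpolation of \cite{zhang20} and quadratically regularized online losses as in \cite{zc}. Objective (P.2) is that of elastic averaging \cite{easgd}. Theorem \ref{dim} combines correlated sampling \cite{hol}, which \cite{bun23} uses to derive replicability from privacy, with the stable subsets of \cite{kl,lrss}. Theorem \ref{lower} uses the Hilbert embedding of hyperbolic space \cite{fh}, a Lasry--Lions regularization \cite{ll}, and fingerprinting \cite{buv,dssuv}.

\section{Preliminaries of Stability Analysis}

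For $S=(z_1,\dots,z_n)$ let $R_S(w)=\frac1n\sum_ih(w;z_i)$, and let $R_{\mathcal D}(w)=\E_{z\sim\mathcal D}h(w;z)$. Fix a starting point $u^0\in\R^d$ and put $\Delta_S=R_S(u^0)-\inf R_S$. The letters $C,c$ denote positive absolute constants. For a random vector, $\Var X=\E\|X-\E X\|^2$.

\begin{definition}
An algorithm $A$ with a data-independent random seed $\omega$ is \emph{$\gamma$-pathwise stable} if $\|A(S;\omega)-A(S';\omega)\|\le\gamma$ for every $\omega$ and all $S,S'$ differing in one sample.
\end{definition}

\begin{theorem}[Generalization from stability \cite{be,hardt,bkz}]\label{gen}
Let $h$ be $L$-Lipschitz, $A$ be $\gamma$-pathwise stable, and $S\sim\mathcal D^n$. Then $\mathcal E_{gen}=\E[R_{\mathcal D}(A(S))-R_S(A(S))]$ satisfies $|\mathcal E_{gen}|\le L\gamma$. If also $0\le h\le B$, then for each seed and $\delta\le1/2$, with probability at least $1-\delta$,
\[
|R_{\mathcal D}(A(S))-R_S(A(S))|\le C\Big(L\gamma\log(2n)\log(1/\delta)+B\sqrt{\log(1/\delta)/n}\Big).
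\]
\end{theorem}

\paragraph{Hypothesis Class.} We assume only that $h$ is measurable and that each $h(\cdot;z)$ is $L$-Lipschitz on $\R^d$. We set $\nabla h=0$ where the gradient does not exist.

\paragraph{Adversarial Loss.} A maximum of $L$-Lipschitz functions is $L$-Lipschitz, so the standard loss need not be smooth. If the loss is Lipschitz only on a closed convex set $W$, as for ReLU networks with bounded weights and inputs, our results apply to its $2L$-Lipschitz extension $h(\Pi_Ww;z)+L\operatorname{dist}(w,W)$.

\paragraph{Stationarity.} A constant output is stable, so stability must be paired with an optimization guarantee. With $\partial$ the Clarke subdifferential, the Goldstein measure is
\[
\G_\delta(u;S)=\operatorname{dist}\big(0,\partial_\delta R_S(u)\big),\qquad
\partial_\delta R_S(u)=\operatorname{conv}\bigcup_{\|y-u\|\le\delta}\partial R_S(y).
\]
If $R_S$ is $l$-weakly convex, meaning that $R_S+\frac l2\|\cdot\|^2$ is convex, and $p\ge2l$, we also use
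\[
M(u;S)=\min_w\big\{R_S(w)+\tfrac p2\|w-u\|^2\big\},
\]
with minimizer $w(u;S)$. Its gradient $\nabla M(u;S)=p(u-w(u;S))$ is $p$-Lipschitz (see \cite[Lemma A.1]{xiao24}). Both $\G_\delta$ and $\|\nabla M\|$ are at most $L$.

\section{The Replicated Moreau Envelope Algorithm}

Fix any $p>0$ and a number of rounds $J\ge1$. Put
\[
\alpha=\frac1{4p},\qquad \tau=\alpha J,\qquad \rho=\frac{\alpha L}{J},\qquad
\varepsilon_S^2=\frac{\Delta_S+L^2/p}{\tau}.
\]
Let $F(w)=\E R_S(w+\rho\xi)$, with $\xi$ uniform in the unit ball. Then $F$ is continuously differentiable and $L$-Lipschitz, $|F-R_S|\le\rho L$, and
\[
\nabla F(y)=\E\nabla h(y+\rho\xi;z_i)\in\partial_\rho R_S(y)
\]
for a uniform index $i$. We never use a smoothness constant of $F$. All proofs are in Appendix A.

\subsection{Inner and Outer Problems}

\paragraph{Inner Minimization.} The routine $\mathrm{Inner}(w,u,m)$ sets $b=p(w-u)$, $x_0=w$ and $\bar g_0=0$. For $s=1,\dots,m$ it draws $\theta_s$ uniformly from $[0,1]$ and computes
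\[
v_s=-(b+\bar g_{s-1}),\qquad y_s=x_{s-1}+\theta_s\frac\alpha mv_s,\qquad x_s=x_{s-1}+\frac\alpha mv_s .
\]
It then obtains a stochastic gradient $g_s$ at $y_s$ and sets $\bar g_s=\frac1s\sum_{r\le s}g_r$. It returns $w^+=x_m$. Write
\[
v_{m+1}=-(b+\bar g_m),\qquad Q=\|v_{m+1}\|^2+\frac1m\sum_{s=1}^m\|v_s\|^2 .
\]

\begin{lemma}[Descent of Inner Minimization]\label{inner}
Suppose that, given the past and $\theta_s$, the vector $g_s$ has mean $\nabla F(y_s)$ and second moment at most $G^2$. Then:
\begin{enumerate}
\item $\|w^+-w\|^2\le\alpha^2Q$ and $\|y_s-w\|^2\le\alpha^2Q$ for all $s$.
\item $\E[F(w^+)-F(w)+\ip b{w^+-w}]\le-\frac\alpha2\E Q+2\alpha G^2(1+\ln m)/m$.
\item If $R_S$ is $l$-weakly convex and $p\ge2l$, then $p^2\|w-w(u;S)\|^2\le C(\E Q+L^2/J)$.
\end{enumerate}
\end{lemma}

\paragraph{Outer Minimization.} An \emph{ensemble} is a finite list of replicas, and its \emph{center} is their mean. The center solves the outer problem of (P.2). We define random ensembles recursively, starting with $W_1=(u^0)$.
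\begin{itemize}
\item \emph{Step $j$.} Given $W_j$ with center $u_j$, draw $j^2$ independent uniform indices $i_s$, shared by all replicas. Replace each $w\in W_j$ by $\mathrm{Inner}(w,u_j,j^2)$, using $g_s=\nabla h(y_s+\rho\xi_s;z_{i_s})$ with fresh $\xi_s$. Call the result $W_j^+$ and its center $u_j^+$.
\item \emph{Merge.} Let $W_{j+1}$ be the concatenation of four independent copies of $W_j^+$, each generated from scratch.
\end{itemize}
Thus $W_j$ has $4^{j-1}$ replicas. Generating it takes $\sum_{i<j}4^{j-i}i^2\le4^j$ index draws and at most $4^jj^3$ gradients.

\begin{lemma}[Influence of One Draw]\label{influence}
Fix all randomness and assign an arbitrary sample to each draw. Changing the sample at one draw moves $u_j$ by at most $L/(6p)$.
\end{lemma}

For an ensemble $W$ with center $u$, let $\Phi(W)=\avg_{w\in W}[F(w)+\frac p2\|w-u\|^2]$. Let $Q_j$ be the expected average of $Q$ over the replicas in Step $j$. Put $\sigma_j^2=\Var u_j^+$ and $\sigma_0=0$. The dataset is fixed in these expectations.

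\begin{lemma}[Descent of Outer Minimization]\label{outer}
For every $k\ge1$,
\[
\E\Phi(W_{k+1})+\frac\alpha8\sum_{j\le k}Q_j\le F(u^0)+\frac{2L^2}p,
\qquad \sum_{j\le k}\sigma_j^2\le4\alpha^2\sum_{j\le k}Q_j,\qquad \sigma_k\le2\alpha L .
\]
\end{lemma}

\subsection{Uniform Stability for Lipschitz Losses}

\begin{center}
\fbox{\parbox{0.92\linewidth}{\textbf{Algorithm 1: Replicated Moreau Envelope.}
\begin{enumerate}
\item Set $N=\lceil n\log_2(2nJ)/4^J\rceil$ and draw $\hat\jmath$ uniformly from $\{1,\dots,J\}$.
\item Generate $N$ independent copies of $W_{\hat\jmath}$. Let $\bar u$ be the mean of their centers.
\item If some index was drawn more than $6N4^J/n$ times, return $u^0$. Otherwise return $\bar u$.
\end{enumerate}}}
\end{center}

\begin{theorem}[Main Theorem]\label{main}
For every $L$-Lipschitz loss and every dimension, Algorithm 1 is $\gamma$-pathwise stable with
\[
\gamma=\frac{4^JL}{pn}.
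\]
If $4^J\le n$, it uses $O(n\log^4n)$ gradients. For every $S$, its output satisfies:
\begin{enumerate}
\item[(a)] $\E\,\G_{4L/p}(A(S);S)^2\le C\varepsilon_S^2$;
\item[(b)] $\E\big(R_S(A(S))-R_S(u^0)\big)_+\le CL^2/p$;
\item[(c)] if $R_S$ is $l$-weakly convex and $p\ge2l$, then $\E\|\nabla M(A(S);S)\|^2\le C\varepsilon_S^2$.
\end{enumerate}
\end{theorem}

Together with Theorem \ref{gen}, this gives the following statement in the parameters of \cite{xiao24}.

\begin{corollary}[Generalization Bound without Weak Convexity]\label{cor}
Let $q>0$, $T\ge2$ and $J=\lceil q\log_4T\rceil$. For every $L$-Lipschitz loss, Algorithm 1 satisfies
\[
|\mathcal E_{gen}|\le L\gamma\le\frac{4L^2T^q}{pn},
\]
and (a)--(c) hold with $\varepsilon_S^2\le C(p\Delta_S+L^2)/(q\ln T)$.
\end{corollary}

\paragraph{Remark.} Here $T$ only sets the horizon. For comparison, take a weakly convex loss, $p\ge2l$ and $q\le1$, and run exact ME-$\A$ for $T$ steps with $\alpha_t=q/(pt)$. Bound \eqref{old} is then $O(LT^q/(pn))$, and the descent lemma gives $\E\|\nabla M\|^2=O(p\Delta_S/(q\ln T))$ at an iterate drawn with weights $\alpha_t$. So at the same stability, (c) recovers this rate up to a constant factor and the replacement of $\Delta_S$ by $\Delta_S+L^2/p$.

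\subsection{Polynomial Dependence on the Horizon}

The factor $4^J$ limits Theorem \ref{main}, like \eqref{old}, to horizons logarithmic in $n$. Polynomial horizons are possible when $d\le n^{2-c}$.

\begin{theorem}[Stability in Dimension $d$]\label{dim}
For every $L$-Lipschitz loss on $\R^d$, there is an algorithm that satisfies (a)--(c) and is $\gamma$-pathwise stable with
\[
\gamma\le\frac{6L}{pn}\,J^{7/2}\sqrt{2d\ln(2n)} .
\]
\end{theorem}

Choosing the better algorithm replaces $T^q$ in Corollary \ref{cor}, up to a constant, by
\[
\min\big\{T^q,\ (1+q\ln T)^{7/2}\sqrt{d\ln(2n)}\big\}.
\]
The second algorithm examines all large subsets of the data and is not computationally efficient.

\subsection{Lower Bound}

\begin{theorem}[Lower Bound for Pathwise Stability]\label{lower}
There are absolute constants $c_0,C_0>0$ with the following property. Let $L,l>0$, $\Lambda\ge C_0$, $d\ge C_0\Lambda^3$ and $n\ge1$. There are an $L$-Lipschitz loss on $\R^d$ with $l$-Lipschitz gradient, and a point $u^0$ with $\Delta_S\le L^2/l$ for all $S$, for which the following holds. If a $\gamma$-pathwise stable algorithm satisfies, for every $S$ and with probability at least $1/2$,
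\begin{equation}\label{goal}
\|\nabla R_S(A(S))\|\le\frac{c_0L}{\sqrt\Lambda}
\quad\text{and}\quad R_S(A(S))\le R_S(u^0)+\frac{c_0L^2}l,
\end{equation}
then
\[
\gamma\ge\frac{c_0L}{l\sqrt\Lambda}\min\Big\{1,\ \frac{e^\Lambda}n,\ \frac{\sqrt{d/\Lambda^3}}n\Big\}.
\]
\end{theorem}

\paragraph{Remark.} For such losses $\|\nabla R_S\|\le2\|\nabla M\|$. Take $p$ to be a large constant multiple of $l$, and then $J$ a large constant multiple of $\Lambda$. By (b), (c) and Markov's inequality, both of our algorithms satisfy \eqref{goal}. Hence, for $n\ge\min\{e^\Lambda,\sqrt d\}$, the best pathwise stability $\gamma^*$ compatible with \eqref{goal} on this class obeys
\[
c\min\big\{e^{\Lambda/2},\ \Lambda^{-2}\sqrt d\big\}\le\frac{l\,n\,\gamma^*}{L}\le C\min\big\{e^{C\Lambda},\ \Lambda^{7/2}\sqrt{d\ln(2n)}\big\}.
\]
In particular, for fixed $q$, no dimension-free pathwise version of Corollary \ref{cor} can replace $T^q$ by $T^{o(1)}$. The proof uses both conditions in \eqref{goal}.

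\section{Comparison with Existing Algorithms}

\paragraph{ME-$\A$.} The algorithm has to change once weak convexity is dropped. Take $h(w;z)=-|w|+zw/2$ with $z=\pm1$, $n$ odd and $u=0$. One sample can flip the sign of $\sum_iz_i$, and the inner minimizer then moves by at least $2/p$.

\paragraph{Model Averaging.} Averaging bounded outputs of runs on small subsamples is stable \cite{eep,sbw}, but an average of stationary points need not be stationary. Algorithm 1 ends with such an average. The preceding merges make the centers concentrate, which is why the average preserves stationarity.

\paragraph{Elastic Averaging.} In \cite{easgd} all replicas share one center from the start. A small change of that center can change every replica's gradient by order $L$. The tree of merges restricts which replicas a sample can affect.

\paragraph{Randomized Smoothing.} Smoothing over a ball of radius $L/p$ gives smoothness $O(p\sqrt d)$. The usual recursion for gradient descent then has $\sqrt d$ in the exponent.

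\section{Conclusion}

Lipschitz continuity alone suffices for dimension-free pathwise stability of order $T^q/n$ together with convergence to stationarity. The factor $T^q$ can be exchanged for roughly $\sqrt d$, and one of the two is necessary. We leave open an efficient version of Theorem \ref{dim}, the best constant in the exponent, and the sharp dependence on the Goldstein radius, which our lower bound for smooth losses does not determine.

\appendix
\section{Proof of Theorems}

\subsection{Proof of Lemma \ref{inner}}

\paragraph{Part 1.} Both distances are at most $\frac\alpha m\sum_s\|v_s\|$, which is at most $\alpha\sqrt Q$ by Cauchy--Schwarz.

\paragraph{Part 2.} Let $a_s=b+g_s$. Then
\begin{equation}\label{prefix}
\sum_{r\le s}a_r=-s\,v_{s+1},\qquad v_{s+1}=v_s-\frac{a_s+v_s}s,\qquad a_s+v_s=g_s-\bar g_{s-1}.
\end{equation}
Squaring the middle identity gives
\[
s\|v_{s+1}\|^2-(s-1)\|v_s\|^2=-\|v_s\|^2-2\ip{a_s}{v_s}+\frac{\|g_s-\bar g_{s-1}\|^2}s .
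\]
Summing over $s$,
\begin{equation}\label{regret}
\frac\alpha m\sum_s\ip{a_s}{v_s}=-\frac\alpha2Q+\frac\alpha{2m}\sum_s\frac{\|g_s-\bar g_{s-1}\|^2}s .
\end{equation}
Since $y_s$ is uniform on the segment $[x_{s-1},x_s]$,
\begin{equation}\label{ftc}
F(x_s)-F(x_{s-1})=\frac\alpha m\E[\ip{g_s}{v_s}\mid\text{past}].
\end{equation}
Take expectations in \eqref{regret} and use $\E\|g_s-\bar g_{s-1}\|^2\le4G^2$.

\paragraph{Part 3.} Averaging preserves weak convexity, so $F+\frac p2\|\cdot-u\|^2$ is $\frac p2$-strongly convex. Let $x^*$ be its minimizer. Strong monotonicity gives
\[
\tfrac p2\|y_s-x^*\|^2\le\ip{\nabla F(y_s)+b}{y_s-x^*}+p\ip{y_s-w}{y_s-x^*}.
\]
The last term is at most $p\|y_s-w\|^2+\frac p4\|y_s-x^*\|^2$. Also $\|y_s-x^*\|^2\ge\frac12\|w-x^*\|^2-\|y_s-w\|^2$. By Part 1 and unbiasedness,
\begin{equation}\label{wc}
\frac p8\|w-x^*\|^2\le\E\,\frac1m\sum_s\ip{a_s}{y_s-x^*}+\frac54p\alpha^2\E Q .
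\end{equation}
Split $y_s-x^*=(w-x^*)+(y_s-w)$. The first part contributes
\[
-\ip{v_{m+1}}{w-x^*}\le\tfrac p{16}\|w-x^*\|^2+4Q/p .
\]
For the second part, exchange the order of summation and use \eqref{prefix}:
\begin{align*}
\frac1m\sum_s\ip{a_s}{y_s-w}
&=\frac\alpha{m^2}\sum_r\Big\langle v_r,\ \theta_ra_r+\sum_{s>r}a_s\Big\rangle\\
&=\frac\alpha{m^2}\sum_r\big\langle v_r,\ -mv_{m+1}+(1-\theta_r)rv_{r+1}+\theta_r(r-1)v_r\big\rangle\le3\alpha Q .
\end{align*}
Thus \eqref{wc} yields $p^2\|w-x^*\|^2\le C\,\E Q$. Finally, $x^*$ and $w(u;S)$ minimize $\frac p2$-strongly convex functions that differ by at most $\rho L$. Therefore $p^2\|x^*-w(u;S)\|^2\le4p\rho L=L^2/J$. \qed

\subsection{Proof of Lemmas \ref{influence} and \ref{outer}}

In any Step, a replica moves according to
\begin{equation}\label{move}
w^+=w-\tfrac14(w-u)-\alpha\tilde g_w,\qquad \tilde g_w=\frac1m\sum_{s=1}^m\bar g_{s-1},\qquad\|\tilde g_w\|\le L .
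\end{equation}
The vectors $w-u$ average to zero. Hence each Step moves its center by at most $\alpha L$, whatever samples it uses.

\paragraph{Lemma \ref{influence}.} The difference $u_j-u^0$ is the sum of the center displacements of all Steps in the tree, where a Step at level $i<j$ has weight $4^{-(j-i)}$. One draw affects only its own Step and that Step's ancestors, so at most one Step per level. The total change is at most $2\alpha L\sum_{r\ge1}4^{-r}=L/(6p)$. \qed

\paragraph{Lemma \ref{outer}.} Put $D_j^2=\E\|u_j^+-u_j\|^2$. We have $D_j\le\alpha L$, and $D_j^2\le\alpha^2Q_j$ by Lemma \ref{inner}. Independence of the four copies gives $\Var u_j=\sigma_{j-1}^2/4$. Consequently
\[
\sigma_j\le\tfrac12\sigma_{j-1}+D_j .
\]
This implies $\sigma_j\le2\alpha L$ and, by the triangle inequality in $\ell_2$,
\begin{equation}\label{var}
\sum_{j\le k}\sigma_j^2\le4\sum_{j\le k}D_j^2\le4\alpha^2\sum_{j\le k}Q_j .
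\end{equation}
Expanding the squares in $\Phi$ gives
\[
\Phi(W_j^+)-\Phi(W_j)=\avg\Big[F(w^+)-F(w)+\ip b{w^+-w}+\frac p2\|w^+-w\|^2\Big]-\frac p2\|u_j^+-u_j\|^2 .
\]
By Lemma \ref{inner} with $G=L$, and since $p\alpha^2/2=\alpha/8$,
\[
\E\Phi(W_j^+)-\E\Phi(W_j)\le-\frac{3\alpha}8Q_j-\frac p2D_j^2+2\alpha L^2\,\frac{1+2\ln j}{j^2}.
\]
A merge adds $p/2$ times the empirical variance of the four centers, so
\[
\E\Phi(W_{j+1})-\E\Phi(W_j^+)=\frac{3p}8\sigma_j^2 .
\]
Sum the last two displays over $j\le k$. By \eqref{var},
\[
\sum_{j\le k}\Big(\frac{3p}8\sigma_j^2-\frac p2D_j^2\Big)\le p\sum_{j\le k}D_j^2\le\frac\alpha4\sum_{j\le k}Q_j .
\]
The claim follows from $\sum_{j\ge1}(1+2\ln j)/j^2<4$ and $\Phi(W_1)=F(u^0)$. \qed

\subsection{Proof of Theorem \ref{main}}

\paragraph{Step 1: stability and cost.} The test in line 3 depends only on the seed. If it triggers, both outputs are $u^0$. Otherwise the changed sample occurs at no more than $6N4^J/n$ draws. Change these one at a time. By Lemma \ref{influence}, each moves $\bar u$ by at most $L/(6pN)$, which gives the stated $\gamma$. The number of gradients is at most $N4^JJ^3$, which is $O(n\log^4n)$ when $4^J\le n$.

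The number of draws of a given index is binomial, with mean at most $\mu=N4^J/n$, and $\mu\ge\log_2(2nJ)$. Chernoff's bound and a union bound show that the test triggers with probability at most $n2^{-6\mu}\le1/J$. This event adds at most $L^2/J\le\varepsilon_S^2$ to (a) and (c), and nothing to (b). It therefore suffices to prove (a)--(c) for $\bar u$, without conditioning on the test.

Since $\Phi\ge\inf R_S$, Lemma \ref{outer} gives
\begin{equation}\label{budget}
\frac1J\sum_{j\le J}\Big(Q_j+p^2\sigma_j^2+\frac{L^2}{j^2}\Big)\le C\varepsilon_S^2 .
\end{equation}
Below we condition on $\hat\jmath=j$ and let $W_j$ be the first of the $N$ copies. Then $\E\|u_j-\bar u\|^2\le\Var u_j\le\sigma_{j-1}^2$. For the analysis only, we apply Step $j$ to this copy.

\paragraph{Step 2: most replicas stay near the center.} For a replica $w$ in an ensemble with center $u$, put $e(w)=(\|w-u\|-2L/p)_+$. Let $e_j^2=\E\avg_{W_j}e(w)^2$. By \eqref{move},
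\[
\|w^+-u^+\|\le\tfrac34\|w-u\|+\tfrac L{2p},\qquad\text{so}\qquad e(w^+)\le\tfrac34e(w).
\]
A merge shifts the center by at most $\sigma_j$ in root mean square. Hence $e_{j+1}\le\frac34e_j+\sigma_j$ and $e_1=0$, which give
\begin{equation}\label{excess}
\sum_{j\le J}e_j^2\le16\sum_{j\le J}\sigma_j^2 .
\end{equation}

\paragraph{Step 3: proof of (a).} Call $w\in W_j$ \emph{near} if $e(w)+\|u_j-\bar u\|\le L/p$. Let $\lambda$ be the fraction of replicas that are not near. Markov's inequality gives $L^2\E\lambda\le2p^2(e_j^2+\sigma_{j-1}^2)$.

As in \eqref{move}, every query point of $w$ satisfies $\|y_s-u_j\|\le\|w-u_j\|+\alpha L$. For a near replica this implies $\|y_s-\bar u\|+\rho\le4L/p$, and so
\[
\Gamma_w:=\frac1{j^2}\sum_s\nabla F(y_s)\in\partial_{4L/p}R_S(\bar u).
\]
For the other replicas, replace $\Gamma_w$ by any element of this convex set. All these vectors have norm at most $L$, so
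\[
\G_{4L/p}(\bar u;S)\le\|\avg\Gamma_w\|+2L\lambda .
\]
With $m=j^2$, martingale orthogonality gives $\E\|\Gamma_w-\bar g_m\|^2\le L^2/j^2$ for each replica. Since the vectors $b$ average to zero, $\avg\bar g_m=-\avg v_{m+1}$. Using $\lambda^2\le\lambda$, we obtain
\[
\E\,\G_{4L/p}(\bar u;S)^2\le C\big(Q_j+L^2/j^2+p^2e_j^2+p^2\sigma_{j-1}^2\big).
\]
Average over $j$ and apply \eqref{budget} and \eqref{excess}.

\paragraph{Step 4: proof of (b).} We have
\[
F(u_j)\le\avg[F(w)+L\|w-u_j\|]\le\Phi(W_j)+L^2/(2p).
\]
Lemma \ref{outer} then gives $\E R_S(u_j)\le R_S(u^0)+CL^2/p$. Both $u_j$ and $\bar u$ have mean $\E u_j$ and standard deviation at most $\alpha L$. By Lipschitz continuity, $R_S(\E u_j)\le R_S(u^0)+CL^2/p$ and $\E|R_S(\bar u)-R_S(\E u_j)|\le\alpha L^2$. These two bounds prove (b).

\paragraph{Step 5: proof of (c).} Apply Part 3 of Lemma \ref{inner} to each replica, conditionally on $W_j$, and average. Jensen's inequality gives
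\[
\E\|\nabla M(u_j;S)\|^2=p^2\,\E\|u_j-w(u_j;S)\|^2\le C(Q_j+L^2/J).
\]
Since $\nabla M$ is $p$-Lipschitz, $\E\|\nabla M(\bar u;S)\|^2\le C(Q_j+L^2/J+p^2\sigma_{j-1}^2)$. Now apply \eqref{budget}. \qed

\subsection{Proof of Theorem \ref{dim}}

We first analyze a noisy method. We then couple its runs on all large subsets of the data and use the coupling to define a stable output.

\paragraph{Step 1: a noisy method.} Let $w_1=u^0$ and $w_{j+1}=\mathrm{Inner}(w_j,w_j,j^2)$ for $j\le J$, so that $b=0$. Number all inner iterations consecutively by $t=1,\dots,K$, where $K\le J^3$. For $V\subseteq[n]$, the \emph{run on $V$} uses
\[
g_t=\frac1n\sum_{i\in V}\Gamma_{t,i}+\frac L{\sqrt d}\zeta_t,\qquad
\Gamma_{t,i}=\nabla h(y_t+\rho\xi_t;z_i),\qquad\zeta_t\sim N(0,I).
\]
For $V=[n]$, Lemma \ref{inner} applies with $G^2=2L^2$. Writing $Q_j$ for the expectation of $Q$ in round $j$, Part 2 telescopes to $\frac1J\sum_jQ_j\le C\varepsilon_S^2$. We check (a)--(c) for $w_{\hat\jmath}$, with $\hat\jmath$ uniform.

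Part 3 gives (c). For (a), if $Q\le L^2$ then all query points of round $j$ lie within $\alpha L$ of $w_j$. If $Q>L^2$, then $\G^2\le Q$. In both cases
\[
\G_{4L/p}(w_j;S)^2\le Q+\Big\|j^{-2}\sum_s\nabla F(y_s)\Big\|^2 ,
\]
and the right side has expectation at most $3Q_j+4L^2/j^2$.

For (b), equations \eqref{regret} and \eqref{ftc} bound $F(w_j)-F(u^0)$ by a sum of two terms. The first is nonnegative and has mean at most $8\alpha G^2$. The second is a martingale with variance at most $\sum_i\alpha^2G^4/i^2$, because $\E\|v_s\|^2\le G^2$. So the positive part has mean at most $C\alpha L^2$.

The difference $w_j-u^0$ is a fixed linear combination of the $g_t$, whose coefficients have absolute sum at most $\alpha$ in each round. Its gradient part has norm at most $\tau L$, and its Gaussian part has second moment at most $J\alpha^2L^2$. With $R=2\tau L$, it follows that $\Pr(\|w_j-u^0\|>R)\le1/J$. Let $X$ be the projection of $w_{\hat\jmath}$ onto the ball $B(u^0,R)$.

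Any output that lies in this ball and equals $X$ with probability at least $1-1/J$ also satisfies (a)--(c). Indeed, it differs from $w_{\hat\jmath}$ with probability at most $2/J$. That costs at most $2L^2/J$ in (a) and (c), and at most $2LR/J=L^2/p$ in (b).

Put $\kappa=\sqrt{2\ln(2n)}$ and $r=\lfloor n/(6J\kappa\sqrt{dK})\rfloor$. If $r=0$, output $X$. Its stability $2R$ is then within the claimed bound. Assume from now on that $r\ge1$.

\paragraph{Step 2: coupling the runs.} Include $\hat\jmath$ and all $\theta_t,\xi_t$ in the seed and condition on them. The query points and $X$ are then data-independent functions of the transcript $\mathbf g=(g_1,\dots,g_K)$. In the run on $V$, the transcript has a positive density $f_V$ that depends only on $(z_i)_{i\in V}$.

Also include in the seed a unit-rate Poisson process of triples (transcript, height, time) in $\R^{dK}\times\R_+\times\R_+$. The \emph{label} of $V$ is the transcript of the earliest triple lying under the graph of $f_V$. If there is no unique such triple, use a fixed default. The label has density $f_V$.

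Consider all $V$ with $|V|\ge n-2r$. Their labels agree whenever the earliest triple under $\max_Vf_V$ also lies under $\min_Vf_V$. This has probability $\int\min_Vf_V\big/\int\max_Vf_V$.

In the run on $[n]$, each variable $Y_i=\sum_t\ip{\zeta_t}{\Gamma_{t,i}}/(L\sqrt K)$ is $1$-sub-Gaussian, because $\Gamma_{t,i}$ is predictable and has norm at most $L$. Let $Y=\max_i|Y_i|$ and $\nu=2r\sqrt{dK}/n\le1/(3J\kappa)$. Removing at most $2r$ samples shifts the conditional mean of $g_t$ by $-\frac1n\sum_{i\notin V}\Gamma_{t,i}$. The Gaussian likelihood ratio therefore satisfies, for all these $V$ at once,
\[
-\nu Y-\nu^2/2\le\ln(f_V/f_{[n]})\le\nu Y .
\]
We have $\E e^{\kappa Y}\le2ne^{\kappa^2/2}=e^{\kappa^2}$. Since $\nu\le\kappa$, Jensen's inequality gives $\E e^{\nu Y}\le e^{\nu\kappa}$ and $\E e^{-\nu Y}\ge e^{-\nu\kappa}$. Thus all the labels agree with probability at least $e^{-2\nu\kappa-\nu^2/2}\ge1-1/J$.

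\paragraph{Step 3: the stable output.} Call $U\subseteq[n]$ \emph{solid} if $|U|\ge n-r$ and all $V\subseteq U$ with $|V|\ge n-2r$ have the same label. Two solid sets intersect in at least $n-2r$ indices, so all solid sets share one label $\mathbf g^*$. Let $s(S)$ be the largest value of $|U|-(n-r)$ over solid sets, and $0$ if there are none. Output
\[
A(S)=u^0+\frac{s(S)}r\big(X(\mathbf g^*)-u^0\big),
\]
read as $u^0$ when $s(S)=0$. On the event of Step 2, $[n]$ is solid and $A(S)$ is the value of $X$ at the label of $[n]$. By Step 1, (a)--(c) hold.

Fix any seed, and let $S,S'$ differ at index $i$, with $s(S)\ge s(S')$. If $s(S)=0$, the outputs coincide. Otherwise take a largest solid set $U$ for $S$. Then $U\setminus\{i\}$ is solid for both datasets and has the same label for both. So $\mathbf g^*$ is unchanged and $s(S')\ge s(S)-1$. Hence
\[
\|A(S)-A(S')\|\le\frac Rr\le\frac{12RJ\kappa\sqrt{dK}}n\le\frac{6L}{pn}J^{7/2}\kappa\sqrt d ,
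\]
as claimed. \qed

\subsection{Proof of Theorem \ref{lower}}

The notation of this subsection is local. We construct a loss whose good outputs encode a vector correlated with the sample mean, in such a way that nearby outputs encode exponentially close vectors. A fingerprinting argument then applies.

Let $\eta$ be a small absolute constant and $\zeta=\eta^4$. Constants $C$ do not depend on $\eta$, and $\Lambda$ is large in terms of $\eta$. The loss will be $C\sqrt\Lambda$-Lipschitz, with $C$-Lipschitz gradient and oscillation at most $C\Lambda$. We rescale it at the end.

\paragraph{Step 1: an embedding.} For $y=(t,x)$ and $y'=(t',x')$ in $\R\times\R^k$, define
\[
s=\tfrac12e^{t+t'}\|x-x'\|^2,\qquad H(y,y')=\ln(\cosh(t-t')+s),\qquad D(y,y')=\|y-y'\|^2+H(y,y').
\]
We can write $H=t+t'-\ln2+\ln a$, where $a=e^{-2t}+e^{-2t'}+\|x-x'\|^2$. For each $\beta>0$ the kernel $e^{-\beta a}$ is positive semidefinite, and $\ln a=\int_0^\infty(e^{-\beta}-e^{-\beta a})\,d\beta/\beta$. Hence $H$ is conditionally negative definite. It vanishes on the diagonal, so by Schoenberg's theorem $H$ and $D$ are squared Hilbert distances.

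Let $\mathcal B$ be the ball of radius $300\Lambda$ about the origin of $\R^{k+1}$. On $\mathcal B\times\mathcal B$ we have $H\le C\Lambda$, and $D$ is $e^{C\Lambda}$-Lipschitz. So there is a net $\mathcal N\subset\mathcal B$, containing $y^0=(-\Lambda,0)$ and with $\ln|\mathcal N|\le Ck\Lambda$, such that rounding a point of $\mathcal B$ to $\mathcal N$ changes the point, and each of its $D$-values, by at most $\zeta$.

The Johnson--Lindenstrauss lemma preserves squared distances among $N$ points up to a factor $1\pm\epsilon$ in dimension $C\epsilon^{-2}\ln N$. Apply it to $H$ with $\epsilon=\zeta/(C\Lambda)$. For $k=\lfloor c\zeta^2d/\Lambda^3\rfloor$, we obtain a map $v(y)=(y,\phi(y))\in\R^d$ with
\begin{equation}\label{jl}
\big|\|v(y)-v(y')\|^2-D(y,y')\big|\le\zeta\qquad(y,y'\in\mathcal N).
\end{equation}

\paragraph{Step 2: the loss.} For a probability measure $\lambda$ on $\mathcal N$, write $m_\lambda=\E_\lambda v$. Define
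\begin{equation}\label{P}
P(w)=\min_\lambda\big\{\Var_\lambda v+2\|w-m_\lambda\|^2\big\}
=\min_\lambda\big\{\E_\lambda\|v\|^2+\|m_\lambda-2w\|^2\big\}-2\|w\|^2 .
\end{equation}
The first form shows that $P-2\|\cdot\|^2$ is concave, and the second that $P+2\|\cdot\|^2$ is convex. Thus $P\ge0$ has a $4$-Lipschitz gradient, equal to $4(w-m_\lambda)$ for any optimal $\lambda$.

Fix the following smooth functions, with first and second derivatives bounded by absolute constants:
\begin{itemize}
\item $\chi:\R\to[0,1]$ is nondecreasing, equals $0$ on $(-\infty,-1]$, and equals $1$ on $[-\frac12,\infty)$;
\item $\psi$ is nondecreasing, is the identity on $[0,50]$, and is constant on $[60,\infty)$;
\item $\pi:\R^k\to\R^k$ satisfies $\|\pi\|\le20$, and $\pi(x)=x$ for $\|x\|\le10$.
\end{itemize}
Let $(\hat t,\hat x)$ be the first $k+1$ coordinates of $w$, divided by $\Lambda$. For $z$ in the unit ball of $\R^k$, set
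\[
Z(w)=\frac{P(w)}{\eta\Lambda}+\frac{\|\hat x\|^2}2+\frac{\chi(\hat t)^2}{32}+\frac{(\hat t-2)^2}{1000},\qquad
h(w;z)=\eta\Lambda\big[\psi(Z(w))-\chi(\hat t)\ip{\pi(\hat x)}z\big].
\]
The function $\eta\Lambda Z$ is nonnegative with $C$-Lipschitz gradient, so its squared gradient norm is at most $C\eta\Lambda Z$. Since $\psi'$ vanishes for $Z\ge60$, the chain rule gives the announced bounds on $h$. Take $u^0=v(y^0)$. Then $P(u^0)=0$ and $R_S(u^0)=0.009\,\eta\Lambda$.

Let $\mu$ be the mean of $S$. Call $w$ \emph{good for $S$} if
\[
\|\mu\|\ge\tfrac14,\qquad\|\nabla R_S(w)\|\le\zeta,\qquad R_S(w)\le R_S(u^0)+0.01\,\eta\Lambda .
\]

\paragraph{Step 3: optimality conditions at a good point.} If $Z(w)\ge50$, then $R_S(w)\ge30\eta\Lambda$. So a good $w$ has $Z(w)<50$, and hence $\|\hat x\|<10$, $|\hat t|<226$ and $P(w)<50\eta\Lambda$. Near $w$,
\[
R_S=P+\eta\Lambda\,\Psi(\hat t,\hat x),\qquad
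\Psi=\frac{\|\hat x\|^2}2+\frac{\chi(\hat t)^2}{32}+\frac{(\hat t-2)^2}{1000}-\chi(\hat t)\ip{\hat x}\mu .
\]
Therefore $\nabla R_S(w)=\nabla P(w)+(\xi,0)$, where $\xi=(\xi_t,\xi_x)=\eta\nabla\Psi(\hat t,\hat x)$ has norm at most $C\eta$.

Let $\lambda$ be optimal in \eqref{P} and $m=m_\lambda$. Moving mass from a support point $y$ to any $y^+\in\mathcal N$ cannot lower the objective, so
\begin{equation}\label{opt}
\|v(y^+)-m\|^2-\|v(y)-m\|^2\ge\ip{\nabla P(w)}{v(y^+)-v(y)} .
\end{equation}
Equivalently, every such $v(y)$ is a nearest point of $v(\mathcal N)$ to $2w-m$. Their common squared distance from $2w-m$ is $\Var_\lambda v+4\|w-m\|^2\le2P(w)$. Hence all support points lie within $C\sqrt\Lambda$ of $\Lambda(\hat t,\hat x)$. In particular, the unit neighborhood of their convex hull lies in $\mathcal B$.

Below, $y,y'$ are independent with law $\lambda$ whenever they are averaged. Put $\bar D(y)=\E_{y'}D(y,y')$. Combining \eqref{opt}, \eqref{jl} and rounding to the net gives, for every support point $y$ and every $y^+\in\mathcal B$,
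\begin{equation}\label{star}
\bar D(y^+)-\bar D(y)+\ip\xi{y^+-y}\ge-C\zeta\big(1+\sqrt{D(y,y^+)}\big).
\end{equation}
Direct differentiation gives
\[
\partial_tD=2(t-t')+\frac{\sinh(t-t')+s}{\cosh(t-t')+s},\qquad\partial_t^2D\le3 .
\]
Taking $y^+=(t\pm\eta^2,x)$ in \eqref{star} yields
\begin{equation}\label{vertical}
|\partial_t\bar D(y)+\xi_t|\le C\eta^2
\end{equation}
at every support point. On averaging over $y$, the antisymmetric terms cancel. Since $s/(\cosh(t-t')+s)\le\ln(1+s)\le\min\{s,D\}$, we get
\begin{equation}\label{xit}
|\xi_t|\le C\eta^2+\E\min\{s,D\}.
\end{equation}
Let $y_0=(t_0,x_0)$ be a support point with the largest first coordinate.

\paragraph{Step 4: $t_0$ is positive.} Suppose that $t_0\le0$. For $t,t'\le0$,
\[
\nabla_xD=(2+\omega)(x-x'),\qquad\omega=\frac{e^{t+t'}}{\cosh(t-t')+s}\in[0,1],\qquad\nabla_x^2D\preceq3I .
\]
Moves of length $\eta^2$ in $x$ in \eqref{star} give $\|\nabla_x\bar D(y)+\xi_x\|\le C\eta^2$ on the support. Since $\omega$ is symmetric, averaging gives $\|\xi_x\|\le C\eta^2$. Moreover,
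\[
2\Var x\le\tfrac12\E(2+\omega)\|x-x'\|^2=\E\ip{\nabla_x\bar D(y)}{x-\E x}\le C\eta^2\sqrt{\Var x}.
\]
So $\E s\le\Var x\le C\eta^4$. With \eqref{xit}, this shows $\|\nabla\Psi\|\le C\eta$. In particular $\|\hat x-\chi\mu\|\le C\eta$. Using $\|\mu\|\ge\frac14$ and $\hat t\le1$, we then find
\[
\partial_{\hat t}\Psi\le\chi\chi'\Big(\frac1{16}-\|\mu\|^2\Big)+\frac{\hat t-2}{500}+C\eta\le-\frac1{500}+C\eta .
\]
For small $\eta$ this contradicts $\|\nabla\Psi\|\le C\eta$. Thus $t_0>0$, and so $\hat t>-\frac12$.

\paragraph{Step 5: the support is concentrated.} Put $I(y')=\partial_tD(y_0,y')$. Since $t_0\ge t'$, all its terms are nonnegative, and $\E I\le C\eta$ by \eqref{vertical}. If $I\le\frac14$, then $t_0-t'\le I/2$ and $s\le2I$. As $t_0>0$, this also gives $\|x_0-x'\|^2\le CI$, and hence $D(y_0,y')\le CI$. It follows that
\[
\E\min\{1,D(y_0,y')\}\le C\eta .
\]
Let $\varrho$ be the largest value of $\sqrt{D(y_0,y)}$ on the support, attained at $y_1$. In an exact Hilbert embedding of $\sqrt D$, let $r_0$ be the distance from the image of $y_0$ to the $\lambda$-mean of the images. Then
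\[
r_0\le\E\sqrt{D(y_0,y')}\le C\sqrt\eta+C\eta\varrho,\qquad
\bar D(y_1)-\bar D(y_0)\ge\varrho^2-2\varrho r_0 .
\]
On the other hand, \eqref{star} with $y=y_1$ and $y^+=y_0$ bounds this difference by $C\eta\varrho+C\zeta(1+\varrho)$. Hence $\varrho\le C\sqrt\eta$.

On the support, and thus on its convex hull, both $|t-t_0|$ and $e^{t_0}\|x-x_0\|$ are at most $C\sqrt\eta$. On that hull,
\[
D(y,y')=(1+O(\sqrt\eta))\Big[\tfrac32(t-t')^2+\big(1+\tfrac12e^{2t_0}\big)\|x-x'\|^2\Big].
\]
For a fixed quadratic form, the mean squared distance to the mean is half the mean squared distance between two independent points. So $\bar D(\E y)\le\frac23\E D$. Now average \eqref{star} over $y$ with $y^+=\E y$. The linear term vanishes, and we obtain $\E D\le C\zeta$.

By \eqref{xit}, $|\xi_t|\le C\eta^2$. Since $\chi'(\hat t)=0$, we have $\xi_t=\eta(\hat t-2)/500$, and therefore $\hat t\ge\frac32$. Also
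\[
\|w-v(y_0)\|\le\tfrac14\|\nabla P(w)\|+\sqrt{\varrho^2+\zeta}\le1 .
\]

\paragraph{Step 6: decoding.} For any $w$, take a nearest point $v(t,x)$ of $v(\mathcal N)$, with a fixed rule for ties, and define $X(w)=x/\Lambda$. If $w$ is good, this point is within distance $1$ of $w$, so $t\ge\Lambda$. The condition on $R_S(w)$ gives $\ip{\hat x}\mu\ge\frac1{32}-0.019$. Consequently
\begin{equation}\label{corr}
\|X(w)\|\le11,\qquad\ip{X(w)}\mu\ge0.01 .
\end{equation}
Suppose $w,w'$ are good, possibly for different datasets, and $\|w-w'\|\le1$. By \eqref{jl}, their nearest net points have $D\le10$, so $s\le e^{10}$. As $t,t'\ge\Lambda$,
\begin{equation}\label{contract}
\|X(w)-X(w')\|\le Ce^{-\Lambda}.
\end{equation}

\paragraph{Step 7: fingerprinting.} Let $A$ be $\gamma$-pathwise stable, and suppose its output is good with probability at least $1/2$ whenever $\|\mu\|\ge\frac14$. We may assume $\gamma\le1$. Put $r=\min\{n,\lfloor1/\gamma\rfloor\}$ and $N=\lfloor n/r\rfloor$.

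Draw $\theta$ uniformly from $[-k^{-1/2},k^{-1/2}]^k$. Given $\theta$, draw independent $z_1,\dots,z_N\in\{\pm k^{-1/2}\}^k$ with independent coordinates and mean $\theta$. Let $\bar z$ be their average. Form $S$ by repeating each $z_i$ exactly $r$ times and padding with zeros. Then $\mu=(Nr/n)\bar z$, with $Nr/n\in[\frac12,1]$.

Since $\|\bar z\|\le1$ and $\E\|\bar z\|^2\ge\frac13$, we have $\Pr(\|\bar z\|\ge\frac12)\ge\frac19$. So the event $E$ that $A(S)$ is good has probability at least $\frac1{18}$. Laplace's rule of succession gives $\E[\theta\mid z_1,\dots,z_N]=\frac N{N+2}\bar z$. With $X=X(A(S))$, \eqref{corr} implies
\begin{equation}\label{finger}
\E\Big[\mathbf 1_E\sum_{i=1}^N\ip X{z_i-\theta}\Big]=\frac{2N}{N+2}\,\E\big[\mathbf 1_E\ip X{\bar z}\big]\ge c .
\end{equation}

Given the seed and $(z_j)_{j\ne i}$, let $X_i$ be the decoded output for the first value of $z_i$, in a fixed order, for which $E$ holds. Set $X_i=0$ if there is no such value. Given $\theta$, the vector $X_i$ is independent of $z_i$, so $\E|\ip{X_i}{z_i-\theta}|\le11/\sqrt k$.

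Changing $z_i$ changes $r$ samples and moves the output by at most $r\gamma\le1$. By \eqref{contract}, $\|X-X_i\|\le Ce^{-\Lambda}$ on $E$. The left side of \eqref{finger} is therefore at most $CN(k^{-1/2}+e^{-\Lambda})$, and so
\[
N\ge c\min\{\sqrt k,e^\Lambda\}.
\]
For large $C_0$ this forces $N>1$. Then $r=\lfloor1/\gamma\rfloor$ and $N\le2n\gamma$. We have proved
\[
\gamma\ge c\min\{1,\ \sqrt k/n,\ e^\Lambda/n\}.
\]

Finally, let $C_1$ be a common constant in the Lipschitz, smoothness and oscillation bounds for $h$, and put $a=L/(l\sqrt\Lambda)$. The loss $(la^2/C_1)\,h(w/a;z)$ is $L$-Lipschitz, has $l$-Lipschitz gradient, and has oscillation at most $L^2/l$. Take $au^0$ as its starting point. For small $c_0$, \eqref{goal} implies the gradient and value conditions of Step 2 for $A(S)/a$. Distances scale by $a$, and $k$ is of order $d/\Lambda^3$ since $\eta$ is fixed. This proves the theorem. \qed

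\end{document}
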